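# A SHARP SPARSITY THRESHOLD FOR BLIND EXTRACTION OF DEPENDENT SOURCES BY ℓ₀-NORM MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which sparsity levels $k_1\le\dots\le k_{N_s}$ guarantee that ℓ₀-norm minimization extracts the sparsest source from a noiseless invertible mixture. The supports are arbitrary and different instants are independent. At each instant the sources may be dependent, provided that each nonzero sample can be guessed from the preceding ones with probability at most $\rho$. We show that the condition
$$k_j-k_1>\max\{\rho\min(k_j,\,k_1+\dots+k_{j-1}),\ j-1\}\quad\text{for all } j\ge2$$
is necessary for such a guarantee. It is sufficient almost surely when $\rho\in\{0,1\}$. When $0<\rho<1$, it is sufficient with any fixed margin $\varepsilon k_j$, up to a failure probability exponentially small in $k_2$. The case $\rho=1$ is the theorem of Duarte et al., which requires exponentially growing sparsity levels. For every fixed $\rho<1$, bounded ratios suffice and the number of sources can be linear in the number of samples, with the optimal constant. We also give a fast extraction algorithm under stronger growth conditions.

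***Index Terms***— Blind source extraction, ℓ₀-norm, dependent sources, Littlewood–Offord problem.

## 1. INTRODUCTION

Blind source extraction (BSE) seeks one unknown signal in a collection of mixtures. This is usually done by optimizing a contrast, that is, a cost function whose global optima deliver a source [1]. Classical contrasts depend on the statistical independence of the sources. Sparsity offers an alternative when independence fails.

Duarte, Suyama, Attux, Romano and Jutten [2] gave a condition for the ℓ₀-norm to be a contrast that involves only the numbers $k_1\le\dots\le k_{N_s}$ of nonzero samples of the sources. It can be written as
$$k_j-k_1>k_1+\dots+k_{j-1},\qquad j=2,\dots,N_s. \tag{1}$$
Nothing else is assumed, but (1) forces $k_j>2^{j-1}k_1$. The number of sources is therefore at most logarithmic in the number of samples.

Other results reach more sources by using more information. In [3, 4], the sources are shown to be the sparsest vectors of their span when supports and amplitudes are drawn independently. The deterministic guarantees of [5] require many samples in general position on each coordinate hyperplane. For generic amplitudes, sparsest combinations are governed by matchings in the support pattern [6]. These approaches can handle equal sparsity levels, which no condition on the $k_j$ alone can do. They do not, however, give a condition on the $k_j$ for arbitrary supports and amplitudes that are both discrete and dependent.

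Here we find that condition. Dependence is measured by a guessing probability $\rho$, in the manner of Santha and Vazirani [7], and different instants are taken to be independent. The value $\rho=1$ allows every deterministic source matrix and gives back (1). The value $\rho=0$ gives the dimension count for generic amplitudes. In between, we locate the threshold up to an arbitrarily small relative margin, for any number of sources.

The main tool is an inverse theorem of Littlewood–Offord type: the linear combinations that vanish with probability bounded below lie in polynomially many subspaces of bounded dimension. For independent signs this follows from the inequality of Erdős [8], since such combinations have boundedly many terms. Refinements are given in [9], and inequalities for Markov chains in [10]. In our model these combinations may involve every source, so a different argument is needed. As a further contribution, we show that the minimizer can be computed quickly under (1) and, for $\rho<1$, when the $k_j$ grow at a sufficient linear rate.

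Section 2 sets up the model. Section 3 contains the threshold, its proof and the algorithm. Section 4 evaluates the bounds on an example, and Section 5 concludes.

## 2. PRELIMINARY OBSERVATIONS

The sources $\mathbf s_1,\dots,\mathbf s_{N_s}$, with $N_s\ge2$, are the rows of $\mathbf S\in\mathbb R^{N_s\times N_d}$. We observe $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is invertible. An extracting vector $\mathbf w$ produces the output
$$\mathbf y^T=\mathbf w^T\mathbf X=\mathbf g^T\mathbf S,\qquad \mathbf g=\mathbf A^T\mathbf w .$$
The support $\Omega_i$ of $\mathbf s_i$ is arbitrary but not random, and source $i$ is *active* at the instants of $\Omega_i$. We write $k_i=|\Omega_i|=\|\mathbf s_i\|_0$ and assume $1\le k_1\le\dots\le k_{N_s}$. As in [2], the ℓ₀-norm *is a contrast* if $\|\mathbf y\|_0>k_1$ whenever $\mathbf g$ is not a multiple of $[1\ 0\cdots0]^T$.

The *leading index* of $\mathbf g\neq0$ is the largest $j$ with $g_j\ne0$. For $j\ge2$, put
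$$E_j=\Omega_j\cap\bigcup_{i<j}\Omega_i,\qquad m_j=\min\Big(k_j,\sum_{i<j}k_i\Big),$$
so that $|E_j|\le m_j$. If $\mathbf g$ has leading index $j$, its output has no zero in $\Omega_j\setminus E_j$. Hence
$$\|\mathbf y\|_0\le k_1\ \Longrightarrow\ \mathbf y\text{ has at least }k_j-k_1\text{ zeros in }E_j. \tag{2}$$

**The source model.** A random vector $z\in\mathbb R^d$ is *$\rho$-predictable* if, for each $i$, the conditional law of $z_i$ given $z_{<i}$ almost surely has no atom of mass greater than $\rho$. Subvectors inherit this property, because mixing laws preserves a bound on their atoms.

We say that the sources have *predictability at most $\rho$* if:

- the columns of $\mathbf S$ are independent;
- at each instant, the active samples form a $\rho$-predictable vector when listed in some fixed order, which may depend on the instant.

No moments, symmetry or identical distributions are required. Every deterministic matrix has predictability at most 1. Independent uniform signs give $\rho=1/2$, however the magnitudes within a column depend on one another.

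**Properties of predictable sources.** If $z$ is $\rho$-predictable and $M$ has rank $r$, then for every Borel function $a$,
$$\Pr\big(a(z_{\le l})+Mz_{>l}=0\big)\le\rho^r. \tag{3}$$
Indeed, after row reduction the last nonzero entries of $r$ rows lie in distinct columns. Each of these rows prescribes one coordinate in terms of earlier ones. This is Odlyzko's argument [11].

The next lemma gives a related bound that is uniform in $\mathbf g$. Its second part uses the subset expansion behind generalized Chernoff bounds [12].

**Lemma 1 (Cancellations)** *Let the sources have predictability at most $\rho\in(0,1)$. Let $V\subset\mathbb R^{N_s}$ be a subspace of dimension at most $D$, and let $V_T$ be the set of its vectors with support exactly $T\neq\emptyset$. Let $E\subset\bigcup_{i\in T}\Omega_i$ have at most $m$ elements, where $m\ge1$.*

*(a) For $Z\subset E$, the probability that the output of some $\mathbf g\in V_T$ vanishes on $Z$ is at most $\rho^{|Z|+1-D}$.*

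*(b) For $\lambda>0$, the probability that the output of some $\mathbf g\in V_T$ has at least $\rho m+\lambda$ zeros in $E$ is at most $\rho^{1-D}e^{-2\lambda^2/m}$.*

**Proof** We may assume that $V_T\ne\emptyset$ and that all vectors of $V$ are supported in $T$.

(a) Visit the instants of $Z$ in increasing order. Let $V'$ consist of the $\mathbf g\in V$ whose output has vanished at all instants visited so far. Set $Q=\rho^{1-\dim V'}$ if $V'$ meets $V_T$, and $Q=0$ otherwise.

Suppose $Q>0$ and let $t$ be the next instant. Let $i$ be the last active source of $T$ in the order attached to $t$. Reveal the other samples of $T$ at $t$, and consider the linear form $\varphi(\mathbf g)=\sum_{l\ne i}g_ls_l(t)$ on $V'$.

If $\varphi$ is not a multiple of the form $g_i$, then $\dim V'$ drops by one whatever $s_i(t)$ is, and $Q$ becomes $\rho Q$ or 0. If $\varphi=ag_i$, then $Q$ is unchanged when $s_i(t)=-a$, which has conditional probability at most $\rho$. For any other value of $s_i(t)$, the new equation forces $g_i=0$ and $Q$ becomes 0.

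Each step thus multiplies $\mathbb EQ$ by at most $\rho$. Initially $Q\le\rho^{1-D}$, and the final value is at least 1 on the event in question.

(b) Let $J$ be the largest number of zeros in $E$ over $\mathbf g\in V_T$. For $\theta>0$, expand $e^{\theta J}=(1+(e^\theta-1))^J$ over the subsets of a largest zero set. By (a),
$$\mathbb Ee^{\theta J}\le\sum_{Z\subset E}(e^\theta-1)^{|Z|}\rho^{|Z|+1-D}\le\rho^{1-D}(1-\rho+\rho e^\theta)^m .$$
Apply Hoeffding's bound $1-\rho+\rho e^\theta\le e^{\rho\theta+\theta^2/8}$ and Markov's inequality, with $\theta=4\lambda/m$. □

## 3. LOCATING THE THRESHOLD FOR A CONTRAST BASED ON SPARSITY

We begin with an explicit estimate, which is effective when the number of sources is small compared with the sparsity levels.

**Theorem 1 (Case of few sources)** *Let the sources have predictability at most $\rho\in(0,1)$, and suppose that $\lambda_j=k_j-k_1-\rho m_j>0$ for all $j\ge2$. Then the ℓ₀-norm is a contrast except with probability at most*
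$$\sum_{j=2}^{N_s}(1+1/\rho)^{j-1}e^{-2\lambda_j^2/m_j}. \tag{4}$$

**Proof** Fix a support $T$ with largest element $j\ge2$. Apply (2) and Lemma 1(b) with $V=\mathbb R^T$, $E=E_j$ and $m=m_j$. The probability that some $\mathbf g$ with support $T$ gives $\|\mathbf y\|_0\le k_1$ is at most $\rho^{1-|T|}e^{-2\lambda_j^2/m_j}$. The sum of $\rho^{1-|T|}$ over these $T$ is $(1+1/\rho)^{j-1}$. □

For two sources, the requirement $k_2>2k_1$ of [2] becomes $k_2>(1+\rho)k_1$, up to fluctuations of order $\sqrt{k_1}$. For many sources, (4) charges each additional source a constant factor, and this is too much. The true cost is one sample per source, and it does not add to the cost $\rho m_j$ of dependence. Only the larger of the two matters.

**Theorem 2 (General case)** *Let $\rho\in[0,1]$, and consider the condition*
$$k_j-k_1>\max\{\rho m_j,\ j-1\}+\varepsilon k_j,\qquad j=2,\dots,N_s. \tag{5}$$

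*(i) Let $\rho\in\{0,1\}$. If the sources have predictability at most $\rho$ and (5) holds with $\varepsilon=0$, then the ℓ₀-norm is almost surely a contrast.*

*(ii) Let $0<\rho<1$. If the sources have predictability at most $\rho$ and (5) holds with $\varepsilon>0$, then the ℓ₀-norm is a contrast with probability at least $1-Ce^{-ck_2}$. The constants $C,c>0$ depend only on $\rho$ and $\varepsilon$.*

*(iii) Let $1\le k_1\le\dots\le k_{N_s}\le N_d$ be integers for which (5) fails with $\varepsilon=0$. Then there are sources with these sparsity levels and predictability at most $\rho$ for which the ℓ₀-norm fails to be a contrast with probability at least $1/2$.*

For $\rho=1$ and $\varepsilon=0$, condition (5) is equivalent to (1). This is because $k_j-k_1>m_j$ forces $m_j=\sum_{i<j}k_i\ge j-1$.

The proof uses three more lemmas. The first concerns families of functions that differ in the coefficients of many coordinates. A *0-tree* is a single Borel function $\mathbb R^d\to\mathbb R^r$. A *$K$-tree* is a list of $2^K$ functions formed by joining two $(K-1)$-trees whose members have, respectively, the forms
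$$a(z_{<l})+vz_l+\sum_{i>l}u_iz_i\qquad\text{and}\qquad a(z_{<l})+v'z_l+\sum_{i>l}u_iz_i. \tag{6}$$
The index $l$ and the vectors $v\ne v'$ and $u_i$ in $\mathbb R^r$ are fixed, while $a$ may vary from member to member.

**Lemma 2 (Trees)** *If $z$ is $\rho$-predictable, the average of $\Pr(\Phi(z)=0)$ over the members $\Phi$ of a $K$-tree is at most $\big(1+(1-\rho)K/32\big)^{-1/4}$.*

**Proof** Let $q$ be a finitely supported probability mass function on $\mathbb R^r$. Write $\|q\|$ for its ℓ₂-norm and $q_h$ for its translate by $h\ne0$. Let $x$ be a point of largest mass. Telescoping and the Cauchy–Schwarz inequality give
$$\|q\|^4\le q(x)^2=\sum_{n\ge0}\big(q(x+nh)^2-q(x+(n+1)h)^2\big)\le2\|q\|\,\|q-q_h\|.$$
We obtain a discrete form of Nash's inequality [13]:
$$\|q-q_h\|^2\ge\|q\|^6/4. \tag{7}$$

Let $p$ be the empirical distribution of the $2^K$ values $\Phi(z)$, and put $\mu=\mathbb E\|p\|^2$. We prove by induction that $\mu^{-2}\ge1+(1-\rho)K/32$. For $K=0$ we have $\mu=1$.

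For $K\ge1$, let $p',p''$ and $\mu',\mu''$ refer to the two subtrees, named so that $\mu'\ge\mu''$. Condition on $z_{<l}$, and let $q',q''$ be the empirical distributions of the terms $a(z_{<l})$ in (6). With $h=v-v'$,
$$\|p'\|=\|q'\|,\qquad \|p'-p''\|=\|q'_{hz_l}-q''\|.$$
Two conditionally independent copies $\alpha,\alpha'$ of $z_l$ differ with probability at least $1-\rho$. When they differ, (7) yields
$$\|q'_{h\alpha}-q''\|^2+\|q'_{h\alpha'}-q''\|^2\ge\tfrac12\|q'_{h\alpha}-q'_{h\alpha'}\|^2\ge\|q'\|^6/8 .$$
Taking expectations and using Jensen's inequality gives $\mathbb E\|p'-p''\|^2\ge(1-\rho)\mu'^3/16$. Since $p=(p'+p'')/2$,
$$\mu=\frac{\mu'+\mu''}2-\frac14\mathbb E\|p'-p''\|^2\le\mu'\Big(1-\frac{1-\rho}{64}\mu'^2\Big).$$
Hence $\mu^{-2}\ge\mu'^{-2}+(1-\rho)/32$, which completes the induction. The average in the statement equals $\mathbb Ep(0)\le\sqrt\mu$. □

**Lemma 3 (Inverse theorem)** *For $\rho,\tau\in(0,1)$ there are constants $R,\kappa$ with the following property. For every $d\ge1$ and every $\rho$-predictable $z\in\mathbb R^d$, the set*
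$$H=\{g\in\mathbb R^d:\Pr(g^Tz=0)\ge\tau\}$$
*is covered by at most $(d+1)^\kappa$ subspaces of dimension at most $R$.*

**Proof** Put $\beta=\tau^2/2$. Choose positive integers $R$ and $K_0$ with
$$\rho^R<\beta,\qquad \big(1+(1-\rho)K_0/32\big)^{-1/4}<\beta .$$
For $G\subset\mathbb R^d$, let $\nu(G)$ be the least number, possibly infinite, of subspaces of dimension at most $R$ that cover $G$. The function $\nu$ is monotone and subadditive. Write $\pi_lg=(g_{l+1},\dots,g_d)$.

A *configuration of rank $r$ and bound $b\ge1$* is a triple $(G,l,W)$ such that:

- $G\subset H$, and $W$ is an $r$-dimensional subspace of $\mathbb R^{d-l}$ containing $\pi_lG$;
- $\nu(G\cap\pi_l^{-1}W')\le b$ for every proper subspace $W'$ of $W$.

Let the rows of $M$ be a basis of $W$. The configuration *carries a $K$-tree* if there is a $K$-tree whose members all have the form $a(z_{\le l})+Mz_{>l}$ and all vanish with probability at least $\beta$. This does not depend on the basis, since a tree can be multiplied by an invertible matrix. By Lemma 2, no configuration carries a $K_0$-tree. By (3), no configuration of rank $R$ carries any tree.

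Let $n=\lceil R/\beta\rceil$. For $1\le r\le R$ and $0\le K\le K_0$, define $f(r,0)=f(R,K)=2^n$ and, in the remaining cases,
$$f(r,K)=(d+1)\,f(r,K-1)\,f(r+1,K_0).$$

*Claim: a configuration of rank $r$ and bound $b$ that carries no $K$-tree satisfies $\nu(G)\le bf(r,K)$.*

We use downward induction on $r$ and, for each $r$, upward induction on $K$.

*The cases $K=0$ and $r=R$.* It suffices to construct a 0-tree when $\nu(G)>2^nb$. In that situation, $\pi_lG$ is not covered by $2^n$ proper subspaces of $W$. We can therefore choose $g^1,\dots,g^n\in G$ successively so that any $r$ of their projections form a basis of $W$.

Let $z'$ share its first $l$ coordinates with $z$ and be a conditionally independent copy of $z$ given these coordinates. Put $\Delta=z_{>l}-z'_{>l}$. By Jensen's inequality, each $g^i$ is orthogonal to both $z$ and $z'$ with probability at least $\tau^2$. On that event, $\pi_lg^i$ is orthogonal to $\Delta$. Unless $M\Delta=0$, fewer than $r$ of the projections are orthogonal to $\Delta$. Consequently
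$$\Pr(M\Delta=0)\ge\tau^2-R/n\ge\beta .$$
Realize $z'_{>l}$ as a Borel function $\psi(z_{\le l},\xi)$, with $\xi$ independent of $z$. For some fixed value of $\xi$, the function $Mz_{>l}-M\psi(z_{\le l},\xi)$ vanishes with probability at least $\beta$. This is the required 0-tree.

*The case $r<R$, $K\ge1$.* Put $b'=bf(r,K-1)\ge b$. We show by a further induction on $l$ that
$$\nu(G)\le1+l\,b'f(r+1,K_0), \tag{8}$$
which implies the claim. For $l=0$ we have $G\subset W$, so $\nu(G)\le1$.

For $l\ge1$, the space $W^+=\mathbb R\times W$ contains $\pi_{l-1}G$. For a linear hyperplane $L$ of $W^+$, let $G_L=G\cap\pi_{l-1}^{-1}L$, and call $L$ *large* if $\nu(G_L)>b'$. A hyperplane containing the first coordinate axis equals $\mathbb R\times W'$ with $W'$ proper in $W$, so it is not large.

Every other hyperplane $L$ is the row space of $[v\ M]$ for a unique $v\in\mathbb R^r$, and it projects isomorphically onto $W$. Thus $(G_L,l-1,L)$ is a configuration of rank $r$ and bound $b$. It carries no $K$-tree, because $(G,l,W)$ would carry the same tree. If $L$ is large, the claim for $K-1$ shows that $(G_L,l-1,L)$ carries a $(K-1)$-tree.

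Two large hyperplanes would give two such trees with different vectors $v$. By (6), these would join into a $K$-tree carried by $(G,l,W)$. So there is at most one large hyperplane. Let $G^\circ=G_L$ for that hyperplane, or $G^\circ=\emptyset$ if there is none.

The triple $(G\setminus G^\circ,l-1,W^+)$ is a configuration of rank $r+1$ and bound $b'$. The claim for $(r+1,K_0)$ gives $\nu(G\setminus G^\circ)\le b'f(r+1,K_0)$. The induction on $l$ gives $\nu(G^\circ)\le1+(l-1)b'f(r+1,K_0)$. Adding these bounds proves (8) and the claim.

Finally, for $0\le l<d$, the vectors of $H$ with leading index $l+1$ form a configuration of rank 1 and bound 1, with $W$ the first coordinate axis of $\mathbb R^{d-l}$. Therefore $\nu(H)\le d\,f(1,K_0)$. This is a polynomial in $d$ that depends only on $\rho$ and $\tau$. □

Given $\tau\in(0,1)$ and a fixed $\mathbf g$, call an instant $t$ *heavy for $\mathbf g$* if $\Pr(y(t)=0)\ge\tau$, and *light for $\mathbf g$* otherwise. These notions depend on the law of $\mathbf S$ and not on its realization. The following spanning-set argument is familiar from work on singular random matrices [14].

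**Lemma 4 (Light instants)** *Let the columns of $\mathbf S$ be independent. Let $V$ be a subspace of dimension at most $D$, let $E$ be a set of instants, and let $\lambda>0$. With probability at least $1-3^{|E|}\tau^\lambda$, no $\mathbf g\in V$ has an output vanishing at $D+\lambda$ or more instants of $E$ that are light for $\mathbf g$.*

**Proof** For a set $B$ of instants, let $V(B)$ consist of the vectors of $V$ orthogonal to the columns indexed by $B$. For a fixed subspace $U$, let $\chi_t(U)$ be the probability that column $t$ is orthogonal to $U$.

Suppose that such a $\mathbf g$ exists, and let $Z\subset E$ be its set of light zeros. Choose $B\subset Z$ with $|B|\le D$ and $V(B)=V(Z)$, and put $Z'=Z\setminus B$. Then $|Z'|\ge\lambda$. For each $t\in Z'$, column $t$ is orthogonal to $V(B)$, and $\chi_t(V(B))<\tau$ because $\mathbf g\in V(B)$.

Now fix disjoint sets $B,Z'$ with $|Z'|\ge\lambda$, and condition on the columns in $B$. By independence, these two properties hold for all $t\in Z'$ with probability at most $\tau^\lambda$. There are at most $3^{|E|}$ pairs $(B,Z')$. □

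**Proof of Theorem 2** *Part (i).* For $\rho=1$, the assertion follows from (2) and $|E_j|\le m_j$. For $\rho=0$, Lemma 1(a) applies with arbitrarily small positive $\rho$. Take $V=\mathbb R^T$ with $\max T=j$, and $Z\subset E_j$ with $|Z|=j$. It follows that, almost surely, no output with leading index $j$ has $j$ zeros in $E_j$. Since $k_j-k_1\ge j$, (2) gives the assertion.

*Part (ii).* Condition (5) implies $\varepsilon<1$ and $k_i>i$ for all $i\ge2$. Choose $\eta\in(0,1)$ with $\eta\ln\big(e/(\rho\eta)\big)\le\varepsilon^2$, and set
$$\Lambda=\frac{2(1+\ln(2/\rho))}{(1-\rho)^2},\qquad\gamma=\frac{\varepsilon\eta}8,\qquad\delta=\frac{\gamma^2}\Lambda,\qquad\tau=(6e)^{-1/\gamma}. \tag{9}$$
Take $R,\kappa$ from Lemma 3. All these constants depend only on $\rho$ and $\varepsilon$.

Fix $j\ge2$ and write $k=k_j$, so that $j<k$. Call $\mathbf g$ *bad* if it has leading index $j$ and $\|\mathbf y\|_0\le k_1$. We show that a bad vector exists with probability at most $C_0e^{-c_0k}$, where $C_0,c_0>0$ depend only on $\rho,\varepsilon$. By enlarging $C_0$, we may assume that $\eta k\ge4$ and $\gamma k\ge1+R/\delta$.

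Let $\sigma_t$ be the set of sources among $1,\dots,j$ that are active at $t$. It is nonempty for at most $k^2$ instants. For each of these, fix the cover that Lemma 3 provides for the samples indexed by $\sigma_t$. It has at most $k^\kappa$ members.

To each $\mathbf g$ with leading index $j$ we attach a *label*. Start with $P=\emptyset$. As long as some instant $t$ is heavy for $\mathbf g$ and satisfies $|\sigma_t\setminus P|\ge\delta k$, do the following: record $t$, record a member of its cover containing the restriction of $\mathbf g$ to $\sigma_t$, and add $\sigma_t$ to $P$. There are at most $1/\delta$ steps. The recorded sequence is the label, and it belongs to a nonrandom list of size at most
$$N_L=(1+k^{\kappa+2})^{1/\delta}.$$

Let $T$ be the support of $\mathbf g$, and put $F=T\setminus P$. Let $V$ consist of the vectors supported in $P\cup F$ whose restrictions lie in the recorded subspaces. Then $V$ contains $\mathbf g$ and is determined by the label and $F$. Its projection on $P$ has dimension at most $R/\delta$, so
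$$\dim V\le|F|+R/\delta. \tag{10}$$
By the stopping rule, fewer than $\delta k$ sources of $F$ are active at any instant that is heavy for $\mathbf g$. Put $u=|\bigcup_{i\in T}\Omega_i|$. Every bad vector falls under at least one of three cases.

*1) $|F|\le\eta k$.* There are at most $(e/\eta)^{\eta k}$ choices of $F$. Given the label, $T\cap P$ is the support of a vector in a fixed space of dimension at most $R/\delta$. Such a support is determined by a maximal independent set of coordinate forms vanishing on the vector. It therefore has at most $k^{R/\delta}$ possible values.

By (2) and (5), a bad output has at least $\rho m_j+\varepsilon k$ zeros in $E_j$. Using Lemma 1(b), (10) and $m_j\le k$, this case has probability at most
$$N_L\,k^{R/\delta}(e/\eta)^{\eta k}\rho^{-\eta k-R/\delta}e^{-2\varepsilon^2k}\le N_L(k/\rho)^{R/\delta}e^{-\varepsilon^2k}.$$

*2) $u\ge\Lambda k$.* Since $\Lambda\ge2/(1-\rho)$, a bad output has at least $u-k\ge\rho u+(1-\rho)u/2$ zeros in $\bigcup_{i\in T}\Omega_i$. Apply Lemma 1(b) to $\mathbb R^T$ and sum over $T$. This case has probability at most
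$$(2/\rho)^ke^{-(1-\rho)^2\Lambda k/2}=e^{-k}.$$

*3) $|F|>\eta k$ and $u<\Lambda k$.* Let $F'$ consist of the $\lceil\gamma k\rceil$ largest elements of $F$. The number of pairs $(i,t)$ with $i\in F'$ and $t\in\Omega_i$ heavy is at most $u\,\delta k\le\gamma^2k^2$. Hence some $i\in F'$ has at most $\gamma k$ heavy instants in $\Omega_i$. This index satisfies
$$i\ge|F|-\gamma k\ge\eta k/2\ge2,$$
and so $\varepsilon k_i\ge\varepsilon i\ge4\gamma k$. By (5) at the index $i$, the number of zeros of a bad output in $\Omega_i$ is at least
$$k_i-k_1>i-1+\varepsilon k_i\ge|F|+3\gamma k-1 .$$
At least $|F|+2\gamma k-1\ge|F|+R/\delta+\gamma k$ of these zeros are light. Apply Lemma 4 with (10), $E=\Omega_i$ and $\lambda=\gamma k$, and sum over the label, $F$ and $i$. This case has probability at most
$$N_L\,2^k\,k\,3^k\tau^{\gamma k}=N_L\,k\,e^{-k}.$$

Since $N_L$ grows polynomially in $k$, the three cases give the bound $C_0e^{-c_0k_j}$. Summing over $j$ and using $k_j\ge(k_2+j)/2$ proves (ii).

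*Part (iii).* Let $j$ violate (5) with $\varepsilon=0$. Arrange the instants of $\Omega_j$ on a circle, and take $\Omega_1,\dots,\Omega_{j-1}$ to be consecutive arcs of the prescribed lengths. Their union $E_j$ has exactly $m_j$ elements. Choose the other supports arbitrarily, and draw all active samples independently and uniformly from $[1,2]$.

Suppose first that $k_j-k_1\le j-1$. Choose $\min(j-1,k_j)$ instants of $\Omega_j$, including one of $\Omega_1$. Some nonzero $\mathbf g$ supported in $\{1,\dots,j\}$ has an output vanishing at all of them. It is not a multiple of $[1\ 0\cdots0]^T$, and $\|\mathbf y\|_0\le\max(k_j-j+1,0)\le k_1$.

Otherwise $k_j-k_1\le\lfloor\rho m_j\rfloor$. Independently at each $t\in E_j$, with probability $\rho$, replace $s_j(t)$ by the nonzero number $-\sum_{i<j}s_i(t)$. In the order of the indices, these sources have predictability at most $\rho$. Moreover,
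$$\|\mathbf s_1+\dots+\mathbf s_j\|_0=k_j-J,$$
where $J$ is binomial with parameters $m_j$ and $\rho$. Every median of $J$ is at least $\lfloor\rho m_j\rfloor$ [15]. Thus $k_j-J\le k_1$ with probability at least $1/2$. □

Part (iii) shows that the exponential growth in (1) is unavoidable at $\rho=1$. Parts (i) and (ii) show that it disappears for every fixed $\rho<1$. For instance, all of $k_2,\dots,k_{N_s}$ may have the same value $k$, provided that
$$k_1<(1-\rho-\varepsilon)k\qquad\text{and}\qquad N_s\le(1-\varepsilon)k-k_1 .$$
For $k=N_d$, this number of sources is asymptotically the largest possible for any source matrix. Indeed, if $N_s>N_d-k_1$, solving linear equations as in the proof of (iii) gives a second output with at most $k_1$ nonzero samples.

Independence between instants plays different roles in the two theorems. The proof of Theorem 1 only needs the bound $\rho$ to hold conditionally on the earlier columns as well. That weaker assumption is not enough for Theorem 2(ii), as the following example shows.

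Take $\rho=1/2$, $k_1=k/3$ and $N_s=k/2+2$, and let sources $2,\dots,N_s$ share a support of size $k$. With independent continuous amplitudes, the first $k/2$ instants of this support determine a combination of all these sources that vanishes there. Let the last source cancel this combination with probability $1/2$ at each later instant. The output then has about $k/4<k_1$ nonzero samples, although (5) holds with $\varepsilon=1/10$ for large $k$.

### 3.1. Extension to the computation of the minimizer

Knowing that the ℓ₀-norm is a contrast does not say how to minimize it. We use the linear version of Karger's contraction algorithm [16], which also appears in the study of codes [17].

Start with the row space $Y$ of $\mathbf X$. While $\dim Y\ge2$, choose $t$ uniformly from the set $\operatorname{supp}Y$ of instants at which some vector of $Y$ is nonzero, and replace $Y$ by $\{\mathbf y\in Y:y(t)=0\}$. Return a nonzero vector of the final line. With Gaussian elimination, one run takes $O(N_s^2N_d)$ arithmetic operations and uses only $\mathbf X$.

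**Theorem 3 (Algorithmic version)** *(i) For every source matrix satisfying (1), one run returns a multiple of $\mathbf s_1$ with probability greater than $0.28$.*

*(ii) Let the sources have predictability at most $\rho\in(0,1)$, and let $k_j\ge\Lambda jk_1$ for all $j\ge2$, with $\Lambda$ as in (9). With probability at least $1-2e^{-2k_1}$ over the sources, the ℓ₀-norm is a contrast and each run returns a multiple of $\mathbf s_1$ with probability at least $1/N_s$.*

**Proof** When the ℓ₀-norm is a contrast, the sources are linearly independent, so each nonzero output has a well-defined leading index. If $\mathbf s_1\in Y$ and $\dim Y=r\ge2$, the next step keeps $\mathbf s_1$ with probability $1-k_1/|\operatorname{supp}Y|$. The leading indices of the nonzero vectors of $Y$ form a set $I$ with $r$ elements. Let $j=\max I\ge r$.

(i) Take $t\in\Omega_j$, and let $i$ be the smallest index active at $t$. If $i\in I$, a vector of $Y$ with leading index $i$ is nonzero at $t$. Using (1) and its consequence $k_i\ge2^{i-1}k_1$, we get
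$$|\operatorname{supp}Y|\ge k_j-\sum_{i<j,\ i\notin I}k_i>k_1+\sum_{i\in I,\ i<j}k_i\ge2^{r-1}k_1 .$$
The success probability is at least $\prod_{r\ge2}(1-2^{1-r})>0.28$.

(ii) An output with leading index $i\ge2$ and at most $ik_1$ nonzero samples has at least $\rho k_i+(1-\rho)k_i/2$ zeros in $\Omega_i$. By Lemma 1(b), summed over supports, such an output exists with probability at most
$$(2/\rho)^ie^{-(1-\rho)^2k_i/2}\le e^{-ik_1}.$$
These probabilities sum to at most $2e^{-2k_1}$. Outside these events, the ℓ₀-norm is a contrast and $|\operatorname{supp}Y|>jk_1\ge rk_1$. The success probability is then at least $\prod_{r=2}^{N_s}(1-1/r)=1/N_s$. □

Repeating the procedure and keeping the sparsest output makes the error probability decay geometrically. Part (i) thus strengthens the conclusion of [2] under exactly its hypothesis.

## 4. NUMERICAL EXAMPLE

The numbers in this section are evaluations of the bounds above and do not come from a simulation. Let each active sample be $s_i(t)=4\zeta(t)+\xi_i(t)$, where all $\zeta(t)$ and $\xi_i(t)$ are independent uniform signs. The amplitudes take only the values $\pm3$ and $\pm5$, and two simultaneously active samples have correlation $16/17\approx0.94$. The predictability is at most $1/2$.

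Take $N_s=100$, $k_1=1000$ and $k_2=\dots=k_{100}=3000$, with any supports. Every exponent $2\lambda_j^2/m_j$ in (4) is at least $500/3$. The ℓ₀-norm therefore fails to be a contrast with probability below $3^{100}e^{-500/3}<10^{-24}$. For the same $N_s$ and $k_1$, condition (1) would require more than $6\times10^{32}$ samples.

Now let $N_d$ grow, with $k_1=N_d/3$ and all other sources active everywhere. Condition (1) allows at most two sources. The bound (4) allows about $0.05N_d$. Theorem 2 allows $(2/3-\varepsilon)N_d$ for any small fixed $\varepsilon>0$, and no source matrix allows more than $2N_d/3$.

## 5. CONCLUSIONS

For arbitrary supports and independent instants, we identified the sparsity levels at which the ℓ₀-norm is guaranteed to be a BSE contrast. There are two obstacles: dependence can cancel a fraction $\rho$ of the overlapping samples, and $j$ sources can cancel $j-1$ samples by linear algebra alone. The threshold is set by the larger of the two. It is exact for $\rho\in\{0,1\}$ and holds up to an arbitrarily small relative margin in between.

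The analysis concerns exact zeros, and the constants inherited from Lemma 3 are very large, so Theorem 1 is the more useful bound at moderate sizes. Robustness to noise and efficient extraction throughout the range (5) are not settled here.
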